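# A sharp limit on the locking of correlated activity to oscillations in large binary networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronous firing in cortex can be confined to a narrow range of phases of an ongoing oscillation. The linear response theory of Kühn and Helias for periodically driven random networks yields only sinusoidally modulated covariances. We determine how much narrower the modulation can be in their model. We consider stable periodic states of $d$ populations of binary neurons, to leading order in the inverse network size, with rates bounded away from silence and saturation. Let $g\ge1$ bound the effective coupling, and let $\varepsilon\le1$ bound the relative rate of change of the susceptibilities, which is controlled by the slope of the firing rates. We prove that the variance of the most strongly fluctuating population cannot be concentrated in a window shorter than a constant times

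$$\min\{1,(\varepsilon g^{d-1})^{-1/d}\}$$

neuronal time constants, whatever the connectivity and the waveform of the drive. For every $d$ we construct networks that obey Dale's law, receive one common sinusoid, and attain this bound up to a constant factor. The constants depend only on $d$, the driving frequency and the bounds on the rates.

## Author summary

A narrow peak of synchrony within an oscillatory cycle is often read as a sign of structure in the underlying circuit. To judge such an inference, one needs to know the narrowest peak that a circuit with little structure can produce. We answer this question, up to constant factors, for large random networks of binary neurons, measuring structure by the number of populations. Each additional population divides the rate modulation needed for a given sharpness by a factor proportional to the coupling strength, and no wiring does better.

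## Introduction

Denker et al. [1] observed that excess spike synchrony locks tightly to the phase of beta oscillations, and attributed this to cell assemblies. Kühn and Helias [2] asked whether a periodically driven random network suffices. Extending the stationary theory of covariances [3,4], they computed the response to first order in the drive. The resulting modulation is sinusoidal, and they concluded that tight locking lies outside the mechanisms they had identified. A first-order calculation, however, cannot decide whether this limitation belongs to the model or to the approximation.

The closest earlier results concern the size of fluctuations. Hidden feed-forward structure amplifies activity patterns [5]. Darshan, van Vreeswijk and Hansel [6] showed that it raises stationary covariances in binary networks by powers of the in-degree, with exponents set by the Jordan structure of the connectivity. Fluctuations around forced cycles grow as a Floquet multiplier approaches the unit circle [7], and their instantaneous growth is bounded by the symmetric part of the Jacobian [8]. A bound of the last kind excludes only peaks shorter than $1/g$, however weak the rate modulation.

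We here determine the minimal duration of a peak as a joint function of coupling, modulation and number of populations. The result concerns stable periodic states of large networks with non-saturating rates. The lower bound applies to the population with the highest peak, and to both populations of an E-I network. It requires neither a weak drive nor any condition on the instantaneous eigenvalues. The matching examples combine nearly nilpotent connectivity, as in [5,6], with two known sources of variability: periodic passage through a Hopf bifurcation [9,10] and the timing jitter of a pulse [11].

## Results

### Binary network model and its mean field equations

We use the model of [2] with $d$ populations of sizes $N_\alpha$, and measure time in units of the neuronal time constant. Each neuron is updated at rate one. It becomes active if its synaptic input, the drive $h_\alpha(t)$ and a fresh Gaussian noise of variance $\sigma_\alpha^2>0$ together exceed a threshold $\theta_\alpha$. The drive is smooth and has period $T=2\pi/\omega$.

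Let $\mathcal J_{\alpha\beta}=K_{\alpha\beta}J_{\alpha\beta}$ be the product of in-degree and synaptic weight, and let $\Phi$ be the standard normal distribution function. The mean activities obey

$$\dot m=-m+\varphi,\qquad \varphi_\alpha=\Phi(z_\alpha),\qquad z_\alpha=\frac{(\mathcal Jm)_\alpha+h_\alpha(t)-\theta_\alpha}{\sigma_\alpha}.\tag{1}$$

Here $\varphi_\alpha$ is the firing rate, counted as updates into the active state. The susceptibility is $S_\alpha=\Phi'(z_\alpha)/\sigma_\alpha$, and the effective connectivity is $W(t)=\operatorname{diag}(S(t))\,\mathcal J$.

The covariance matrix of the population activities is $V_{\alpha\beta}=c_{\alpha\beta}+\delta_{\alpha\beta}m_\alpha(1-m_\alpha)/N_\alpha$, where $c_{\alpha\beta}$ is the averaged pairwise covariance. In terms of $V$, the covariance equation of [2] reads

$$\dot V=(W-1)V+V(W-1)^{\mathsf T}+D,\qquad D=\operatorname{diag}\frac{m_\alpha(1-\varphi_\alpha)+(1-m_\alpha)\varphi_\alpha}{N_\alpha}.\tag{2}$$

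The Appendix shows that (1) and (2) are exact to leading order for dense Erdős–Rényi networks, as $N=\sum N_\alpha\to\infty$ at fixed $\mathcal J$.

Fix $\varphi_0\in(0,\frac12)$. A *state* is a $T$-periodic solution of (1) with $\varphi_0\le\varphi_\alpha\le1-\varphi_0$ and with all Floquet multipliers inside the unit circle. Eq (2) then has a unique periodic solution, which attracts all others. For $g\ge1$ and $0<\varepsilon\le1$, a *$(g,\varepsilon)$-state* satisfies in addition

$$\sum_\beta|W_{\alpha\beta}(t)|\le g,\qquad |\dot S_\alpha(t)|\le\varepsilon S_\alpha(t)\qquad\text{for all }\alpha,t.$$

Since $|\dot S_\alpha|/S_\alpha=|z_\alpha\dot\varphi_\alpha|/\Phi'(z_\alpha)$, the second condition follows from a bound of order $\varepsilon$ on the slope of the firing rates. All our examples satisfy such a bound as well.

We measure locking by the area under the variance profile divided by its height, and compare this width to a time scale $\delta_*$:

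$$w_\alpha=\frac{\int_0^TV_{\alpha\alpha}(t)\,dt}{\max_tV_{\alpha\alpha}(t)},\qquad\delta_*=\min\{1,(\varepsilon g^{d-1})^{-1/d}\}.\tag{3}$$

A sinusoidal profile has $w_\alpha\ge T/2$, and tight locking means $w_\alpha\ll T$. A population is *dominant* if it maximizes $\max_tV_{\alpha\alpha}$. The letters $c$ and $C$ without population indices denote positive constants that may change from line to line.

### The narrowest possible window

**Theorem 1.** *In every $(g,\varepsilon)$-state of a network of $d$ populations, each dominant population satisfies*

$$w_\alpha\ge\frac cd\,\delta_*,$$

*where $c$ depends only on $\varphi_0$ and $\omega$. For $d=2$ the bound holds for both populations.*

Call a network *standard* if its populations have equal size, each column of $\mathcal J$ has a single sign (Dale's law), and all neurons receive the same drive $h_{\rm ext}\sin\omega t$.

**Theorem 2.** *For all $d\ge1$, $g\ge1$ and $0<\varepsilon\le1$, some standard network of $d$ populations has a $(g,\varepsilon)$-state with*

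$$w_\alpha\le C\,\delta_*\qquad\text{for every }\alpha,$$

*where $C$ depends only on $d$, $\varphi_0$ and $\omega$.*

The optimal width is therefore of order $\delta_*$. Tailoring a separate waveform to each population, or violating Dale's law, gains at most a constant factor.

Both statements carry over to pairwise covariances, because $0\le V_{\alpha\alpha}-c_{\alpha\alpha}\le1/(4N_\alpha)$. Theorem 1 holds with $|c_{\alpha\alpha}|$ in place of $V_{\alpha\alpha}$ in (3) whenever $\max_tV_{\alpha\alpha}\ge Cd/N_\alpha$. Theorem 2 holds for $|c_{\alpha\alpha}|$ without further conditions.

A heuristic count explains the exponent. Within a time $\delta$ the susceptibilities change by a fraction $\varepsilon\delta$. This can shift the coefficient of $s^j$ in $\det(s-W)$ by $\varepsilon\delta g^{d-j}$. The constant coefficient is an exception, since $\det W=\det\mathcal J\prod_\alpha S_\alpha$ is merely multiplied by a factor close to one. The largest available perturbation is thus $\varepsilon\delta g^{d-1}s$. It competes with $s^d$ at $s=1/\delta$ when $\varepsilon g^{d-1}\delta^d\approx1$.

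### Single population

For $d=1$ we have $\delta_*=1$. The width is bounded below independently of the coupling, so for $\varepsilon\le1$ no amount of feedback produces arbitrarily tight locking. In this case the conclusion of [2] survives beyond linear response.

### Two populations

For an E-I network with $\varepsilon g\ge1$, the optimal width is of order $(\varepsilon g)^{-1/2}$. It is attained in the setting closest to [2], namely a stable stationary state whose rates follow the drive almost linearly. This is the case $d=2$ of the next statement.

**Theorem 3.** *Let $d\ge2$, $g\ge1$, $0<\varepsilon\le1$ and $\kappa=(\varepsilon g^{d-1})^{1/(d-1)}\ge C$. Some standard network of $d$ populations has a $(g,\varepsilon)$-state with the following properties. The constants depend only on $d,\varphi_0,\omega$.*

1. *Without drive, the network has a stationary state at which all eigenvalues of $W$ have real part at most $-c\kappa$.*
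2. *With drive, each firing rate is a constant plus a sinusoid, up to an error of one percent of the amplitude.*
3. *There is a time $t_*$ such that, for all $\alpha$ and $|t-t_*|\le T/2$,*
$$V_{\alpha\alpha}(t)\le Ce^{-c\kappa(t-t_*)^2}\max_{t'}V_{\alpha\alpha}(t').$$

Weak, nearly sinusoidal rate modulation and a large distance from the critical point $\operatorname{Re}\lambda=1$ are therefore not sufficient to justify linear response for covariances.

### Three or more populations

By Theorem 1, locking of a dominant population to a window $w<c/d$ requires

$$\varepsilon\ge\Big(\frac c{dw}\Big)^d\,g^{1-d}.$$

By Theorem 3, a modulation $\varepsilon=C(w,d)\,g^{1-d}$ suffices at large $g$, even with nearly sinusoidal rates. The threshold for tight locking is thus of order $g^{1-d}$. To obtain the optimal dependence on $w$ as well, the examples for Theorem 2 with $d\ge3$ generate one small rate pulse per cycle on their own. The sinusoid only fixes the phase of this pulse.

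## Methods

In the first two subsections, constants depend only on $\varphi_0$ and $\omega$, and $\|\cdot\|$ is the maximal absolute row sum. Afterwards constants may also depend on $d$.

### A filter that removes the frozen dynamics

The connectivity at the time of a peak may have strongly unstable or nearly defective eigenvalues. We therefore use a local filter that annihilates all its modes at once.

**Lemma.** *Let $W_0$ be a real $d\times d$ matrix with $\|W_0\|\le g$, let $A=W_0-1$, and let $1/g\le\delta\le1$. There are a real function $k$ and a real matrix function $\mathcal K$ on $[-\delta,\delta]$ such that every solution of $d\zeta=A\zeta\,dt+dF$ satisfies*

$$\zeta(t)=\int_{-\delta}^\delta k(u)\,\zeta(t+u)\,du+\int_{-\delta}^\delta\mathcal K(u)\,dF(t+u),\tag{4}$$

*and, with an absolute constant $C$,*

$$\int k^2\le\frac d\delta,\qquad\int\|\mathcal K\|\le C^d\,\delta\,(g\delta)^{d-1},\qquad\int\|\mathcal KW_0\|\le C^d(g\delta)^{d-1}.\tag{5}$$

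The last estimate is better by a factor $g\delta$ than the second would suggest. This gain produces the sharp exponent.

*Proof.* Let $\mathcal E$ be the space of real solutions of the scalar differential equation whose characteristic polynomial is that of $A$. It has dimension $d$, is shift invariant, and contains the entries of $e^{Au}$.

For an orthonormal basis $f_j$ of $\mathcal E$ in $L^2[0,\delta]$, the sum $\sum f_j^2$ has mean $d/\delta$, so it is at most $d/\delta$ at some point. Cauchy–Schwarz at that point, followed by a shift, gives

$$f(0)^2\le\frac d\delta\int_{-\delta}^\delta f^2\qquad(f\in\mathcal E).$$

This step is the inequality of Borwein and Erdélyi for shift invariant spaces [12]. It provides $k$ with $\int k^2\le d/\delta$ such that the measure $\varrho$, the unit mass at $0$ minus $k(u)\,du$, annihilates $\mathcal E$. The total variation of $\varrho$ is at most $1+\sqrt{2d}$.

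Express $\zeta(t+u)$ by variation of constants from time $t-\delta$ and integrate against $\varrho$. This gives (4) with

$$\mathcal K(v)=\int_{u>v}e^{A(u-v)}\varrho(du).$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$. Choose a real $r$ with $|r|\le2d/\delta$ and $|r-\operatorname{Re}\lambda_j|\ge1/\delta$ for all $j$. Let $\mathcal G$ be the inverse two-sided Laplace transform of $(s-A)^{-1}$ along $\operatorname{Re}s=r$. It differs from $1_{u>0}e^{Au}$ by $e^{Au}$ times a spectral projector, and $\varrho$ annihilates this difference. Hence $\mathcal K(v)=\int\mathcal G(u-v)\varrho(du)$.

Only $|u-v|\le2\delta$ contributes, and there $e^{-r(u-v)}\ge e^{-4d}$. It therefore suffices to prove the last two bounds of (5) for $\mathcal G$ in the norm $\int e^{-ru}\|\cdot\|\,du$. This norm is submultiplicative under convolution, and the kernel of $1/(s-\lambda_j)$ has norm $1/|r-\operatorname{Re}\lambda_j|\le\delta$. We use Putzer's expansion [13],

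$$(s-A)^{-1}=\sum_{j=1}^d\frac{\Pi_{j-1}}{(s-\lambda_1)\cdots(s-\lambda_j)},\qquad\Pi_j=\prod_{i\le j}(A-\lambda_i),\qquad\|\Pi_j\|\le(2g)^j.$$

It gives the second bound directly, and the third bound for the terms $j<d$. For the remaining term, Cayley–Hamilton gives $\Pi_{d-1}W_0=(\lambda_d+1)\Pi_{d-1}$.

If $A$ has a real eigenvalue, call it $\lambda_d$. The kernel of $(\lambda_d+1)/(s-\lambda_d)$ then has norm at most $1+(|r|+1)\delta\le2d+2$. The other factors contribute at most $(2g\delta)^{d-1}$.

Otherwise let $\lambda_{d-1},\lambda_d=a\mp ib$. The kernel of $1/((s-a)^2+b^2)$ is $\pm e^{au}\sin(bu)/b$ on a half line, so its norm is at most $\delta/\max(|b|,|r-a|)$. Moreover $|\lambda_d+1|\le(2d+3)\max(|b|,|r-a|)$. The term therefore has norm at most $(2g)^{d-1}\delta^{d-2}(2d+3)\delta$. ∎

### Lower bound on the width: proof of Theorem 1

By (2), $V(t)$ is the covariance of a centered Gaussian process

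$$dx=(W(t)-1)x\,dt+D(t)^{1/2}d\mathcal B,\tag{6}$$

where $\mathcal B$ is a Brownian motion. Write $\|\cdot\|_2$ for the root mean square. Let the dominant population $\alpha$ peak at $t=0$, and put $M=\|x_\alpha(0)\|_2$. Then $\|x_\beta(t)\|_2\le M$ for all $\beta,t$. Set $\delta=c_1\delta_*$, with $c_1\le\min(1,T/4)$ to be chosen.

**The case $g\delta<1$.** The propagator of (6) from $0$ to $t$ differs from the identity by at most $e^{2gt}-1$, and later noise is independent of $x(0)$. Thus $\|x_\alpha(t)\|_2\ge M/2$ for $0\le t\le\delta/5$, and $w_\alpha\ge\delta/20$.

**The case $g\delta\ge1$.** Put $W_0=W(0)$, $R(t)=\operatorname{diag}(S_\beta(0)/S_\beta(t))$ and $\zeta=Rx$. Since $RW=W_0$,

$$d\zeta=(W_0-1)\zeta\,dt+\big[W_0(1-R)+\dot R\big]x\,dt+RD^{1/2}d\mathcal B.$$

For $|t|\le2\delta$ we have $e^{-2}\le R_{\beta\beta}\le e^2$, $\|1-R\|\le C\varepsilon\delta$ and $\|\dot R\|\le C\varepsilon$. For $|t|\le\delta$ the Lemma gives

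$$\zeta_\alpha(t)=\int k(u)\zeta_\alpha(t+u)\,du+\nu(t)+\rho(t),\tag{7}$$

where $\nu$ comes from the noise and $\rho$ from the square bracket. We estimate the three terms.

Put $I^2=\delta^{-1}\int_{-2\delta}^{2\delta}V_{\alpha\alpha}$. By Cauchy–Schwarz, the first term has root mean square at most $C\sqrt d\,I$. By (5),

$$\|\rho(t)\|_2\le C^d\varepsilon\delta(g\delta)^{d-1}M\le(Cc_1)^dM.$$

By the Itô isometry,

$$\|\nu(t)\|_2^2=\sum_\beta\int\mathcal K_{\alpha\beta}(u)^2\,(R^2D)_{\beta\beta}(t+u)\,du.$$

Each $D_{\beta\beta}$ lies between $\varphi_0/N_\beta$ and $1/N_\beta$. Hence $\|\nu(0)\|_2\le C\|\nu(t)\|_2$ for all $|t|\le\delta$.

Choose $t_1\in[-\delta,\delta]$ with $V_{\alpha\alpha}(t_1)\le I^2$. Eq (7) at $t_1$ gives $\|\nu(t_1)\|_2\le C\sqrt d\,I+(Cc_1)^dM$. Eq (7) at $0$ then gives

$$M\le C\sqrt d\,I+C(Cc_1)^dM.$$

For small $c_1$, independent of $d$, the last term is at most $M/2$. Therefore $w_\alpha\ge\delta I^2/M^2\ge c\delta/d$.

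In both cases we found an interval of length at least $\delta/5$ on which $V_{\alpha\alpha}$ has mean at least $cM^2/d$. Subtracting $1/(4N_\alpha)$ proves the statement about $|c_{\alpha\alpha}|$.

**The non-dominant population for $d=2$.** The argument above used only (6), the bounds on $W$ and $\dot S/S$, and the fact that each $D_{\beta\beta}$ varies by a bounded factor. Let $M_\beta=\max_t\|x_\beta\|_2$, with $M_1<M_2$. If $\mathcal J_{12}=0$, apply the argument to $x_1$ alone.

Otherwise let $x_2$ peak at $t_2$, and let $U$ be the propagator from $t_2$ to $t_2+1/(5g)$. On this interval the diagonal entries of the propagator stay in $[\frac12,\frac32]$, while $W_{12}$ keeps its sign and changes by a bounded factor. Variation of constants in the first row gives $|U_{12}|\ge c|W_{12}(t_2)|/g$. Since $M_1\ge|U_{12}|M_2-\frac32M_1$, and $W_{12}$ varies by at most a factor $e^T$ over the cycle,

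$$|W_{12}(t)|\,M_2/M_1\le Cg\qquad\text{for all }t.$$

Replace $x_2$ by $(M_1/M_2)x_2$. This preserves the form of (6), makes population 1 dominant, and increases $g$ by at most a constant factor. ∎

### Connectivity with prescribed spectrum

Both constructions use the following family. Let $d\ge2$ and fix distinct $\gamma_1,\dots,\gamma_d\in[1,2)$. For a real monic polynomial $p$ of degree $d$ with bounded coefficients, and for large $G$, put

$$\hat W_{\alpha\beta}=b_\beta-G\gamma_\alpha\delta_{\alpha\beta},\qquad b_\beta=-\frac{p(-G\gamma_\beta)}{\prod_{\alpha\ne\beta}G(\gamma_\alpha-\gamma_\beta)}.$$

As $G\to\infty$, the ratio $|b_\beta|/(G\gamma_\beta)$ tends to $\gamma_\beta^{d-1}/\prod_{\alpha\ne\beta}|\gamma_\alpha-\gamma_\beta|>1$. So for $G\ge G_0$ each column has one sign, and $\|\hat W\|\le CG$.

Define the matrix $P$ by

$$Q_\alpha(s):=\prod_{\beta\ne\alpha}(\gamma_\beta+s/G)=\sum_{j=0}^{d-1}P_{\alpha j}s^j.$$

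The partial fraction expansion $p(s)/\prod_\beta(s+G\gamma_\beta)=1-\sum_\beta b_\beta/(s+G\gamma_\beta)$ gives $\hat WQ=sQ-G^{1-d}p(s)\mathbf 1$, where $\mathbf 1$ is the vector of ones. Comparing coefficients,

$$\hat WP=P\,\mathcal C,\qquad Pe_{d-1}=G^{1-d}\mathbf 1.$$

Here $e_0,\dots,e_{d-1}$ is the standard basis and $\mathcal C$ is the companion matrix of $p$. That is, $(\mathcal CY)_j=Y_{j+1}$ for $j<d-1$, and $(\mathcal CY)_{d-1}=-\sum_{j<d}p_jY_j$.

Lagrange interpolation gives $(P^{-1})_{j\alpha}=(-G\gamma_\alpha)^j/\prod_{\beta\ne\alpha}(\gamma_\beta-\gamma_\alpha)$. So $P$ and $G^{1-d}P^{-1}$ are polynomials in $1/G$, with limits

$$P\to ve_0^{\mathsf T},\quad G^{1-d}P^{-1}\to e_{d-1}\ell^{\mathsf T},\qquad v_\alpha=\prod_{\beta\ne\alpha}\gamma_\beta,\quad\ell_\alpha=\frac{(-\gamma_\alpha)^{d-1}}{\prod_{\beta\ne\alpha}(\gamma_\beta-\gamma_\alpha)}.\tag{8}$$

Choose resting activities $\bar m_\alpha=\Phi(\bar z_\alpha)\in(\varphi_0,\frac12)$, resting susceptibilities $\bar S_\alpha\in[1,2]$ and a scale $\Omega$. Set

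$$\sigma_\alpha=\Phi'(\bar z_\alpha)/\bar S_\alpha,\qquad\mathcal J=\Omega\operatorname{diag}(\bar S)^{-1}\hat W,$$

and choose the thresholds so that $\bar m$ is stationary without drive. With equal population sizes and the common drive, this is a standard network.

Let $y=\Omega\hat W(m-\bar m)+\bar Sh_{\rm ext}\sin\omega t$. Then $\varphi_\alpha=\bar m_\alpha+y_\alpha+f_\alpha(y_\alpha)$, where

$$f_\alpha(y)=\Phi\big(\bar z_\alpha+y/\Phi'(\bar z_\alpha)\big)-\bar m_\alpha-y=\tfrac12\chi_\alpha y^2+O(y^3).$$

The function $f_\alpha$ is entire and independent of $\bar S$. Its curvature $\chi_\alpha=-\bar z_\alpha/\Phi'(\bar z_\alpha)$ is positive and strictly monotone in $\bar m_\alpha$.

Substitute $y=G^{1-d}PY$. After a shift of time, (1) becomes

$$\dot Y=-Y+\Omega\,\mathcal C\,\big(Y+\mathcal N(Y)\big)+h_{\rm ext}\sqrt{1+\omega^2}\;G^{d-1}P^{-1}\bar S\,\cos\omega t,\tag{9}$$

with $\mathcal N(Y)=G^{d-1}P^{-1}f(G^{1-d}PY)$. By (8), $\mathcal N$ is entire in $(Y,1/G)$ and vanishes to second order at $Y=0$. At $1/G=0$,

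$$\mathcal N(Y)=\tfrac12B\,Y_0^2\,e_{d-1},\qquad B=\sum_\alpha\ell_\alpha\chi_\alpha v_\alpha^2.\tag{10}$$

We fix $\bar m$ so that $B\ne0$.

Conversely, given a periodic solution of (9), define $m$ as the periodic solution of $\dot m=-m+\bar m+y+f(y)$. The defect in the relation defining $y$ is periodic and decays like $e^{-t}$, so it vanishes and $m$ solves (1).

The two systems have the same Floquet multipliers. Indeed, $\hat W$ intertwines the variational equations for $m$ and $y$, and the multipliers on its kernel and cokernel all equal $e^{-T}$.

If $Y$ stays small, the rates lie in $[\varphi_0,1-\varphi_0]$, and

$$\|W(t)\|\le C\Omega G,\qquad|\dot\varphi_\alpha|+|\dot S_\alpha|/S_\alpha\le CG^{1-d}|\dot Y|.\tag{11}$$

### Nearly sinusoidal rates: proof of Theorem 3

Let $\eta$ be a small constant. Take $\bar S=\mathbf 1$ and

$$p(s)=\big((s+\eta/2)^2+1\big)r(s),\qquad r(s)=\prod_{j=1}^{d-2}(s+jd).$$

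Since $0\le\arg r(i)<1$, the number $B_1=\frac12B\operatorname{Re}(1/r(i))$ is nonzero. Choose $h_{\rm ext}$ so that the forcing in (9) equals $\Omega\,\eta\,p(0)B_1^{-1}e_{d-1}\cos\omega t$.

In this proof we write $\kappa=\eta\Omega$. At the end this will agree with the $\kappa$ of the theorem up to a constant factor. We first fix $\eta$ small and then take $G$ and $\kappa$ large. Property 1 is immediate from the roots of $p$.

**An approximate orbit.** Work in the algebra of periodic functions with norm $\sum_n|\hat Y(n)|e^{|n|}$, and project (9) onto the Fourier modes $|n|\omega\le\Omega/2$. On these modes $(in\omega+1)/\Omega-\mathcal C$ has a uniformly bounded inverse. Contraction in a ball of radius $C\eta$ therefore solves the projected equation. Since $\mathcal Ce_0=-p(0)e_{d-1}$, its solution satisfies

$$Y(t)=\frac\eta{B_1}\big(e_0\cos\omega t+O(\eta+1/\Omega)\big)\quad\text{in }C^1.\tag{12}$$

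The discarded modes leave a residual in (9) of size at most $C\Omega e^{-\Omega/(2\omega)}$.

**The growth rate.** The matrices $\mathcal C(1+\mathcal N'(Y))$ and $(1+\mathcal N'(Y))\mathcal C$ have the same eigenvalues. These are simple and close to $\pm i$ and to the roots of $r$. At $1/G=0$, the characteristic polynomial is $p(s)-BY_0s$ by (10). To first order, its root $\lambda$ near $i$ therefore moves by $BY_0/(2r(i))$. Along any curve satisfying (12),

$$\beta(t):=\Omega\operatorname{Re}\lambda(t)-1=\kappa\big(\cos\omega t-\tfrac12+O(\eta+1/G+1/\kappa)\big)\quad\text{in }C^1.\tag{13}$$

Both matrices are diagonalized by periodic changes of basis that are bounded, have bounded inverses, and have time derivatives $O(\eta)$. The propagator of the linearization of (9) from $t'$ to $t$ is thus bounded by

$$C\exp\Big(\int_{t'}^t\beta+C\eta(t-t')\Big)\le Ce^{2\kappa/\omega}e^{-\kappa(t-t')/4}.\tag{14}$$

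**The exact orbit.** By (14), the linearized periodic problem has an inverse of norm at most $Ce^{2\eta\Omega/\omega}$ in the supremum norm. A correction $\Delta$ to the approximate orbit is driven by the residual and by a remainder $O(\Omega|\Delta|^2)$. For $\eta\le1/16$ and large $\Omega$, the resulting fixed point map is a contraction of the ball of radius $e^{-\Omega/(4\omega)}$.

The exact orbit thus satisfies (12)–(14) as well, and in particular it is stable. Property 2 follows from (12) and $Pe_0=v$.

**Reduction of the covariance to one equation.** For $x$ as in (6), the process $P^{-1}x$ has drift matrix $-1+\Omega(1+\mathcal N'(Y))\mathcal C$. In the moving eigenbasis, let $E_c$ be the mean square of the two components near $\pm i$, and $E_s$ that of the others.

Put $\nu=G^{2d-2}/N$. By (8), the noise covariance is a multiple of $e_{d-1}e_{d-1}^{\mathsf T}$ comparable to $\nu$, plus $O(\nu/G)$. The vector $e_{d-1}$ is cyclic for $\mathcal C$, so it has a nonzero component along every eigenvector. Hence

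$$\dot E_c=2\beta E_c+O(\eta)(E_c+E_s)+\nu_c(t),\qquad c\nu\le\nu_c\le C\nu,$$

$$\dot E_s\le-\Omega E_s+C\eta(E_c+E_s)+C\nu.$$

Take a large constant $L$. Since $|\beta|\le2\eta\Omega$, the derivative of $E_s-LE_c$ is negative wherever this difference vanishes. The periodic covariance is the limit of the solution started from zero, so it satisfies $E_s\le LE_c$. Therefore $\dot E_c=(2\beta+O(1))E_c+\nu_c$.

Solve this equation over one period, using $\int_0^T\beta\le-c\kappa$. It follows that $E_c$ lies between constant multiples of $\nu F$, where

$$F(t)=\int_{-\infty}^te^{\Gamma(t)-\Gamma(t')}dt',\qquad\Gamma(t)=2\int_0^t\beta.$$

**The profile.** By (13), $\beta$ has two simple zeros per period, $t_-\approx-T/6$ and $t_*\approx T/6$. On $[t_-,t_-+T]$ the function $\Gamma$ increases up to $t_*$ and decreases afterwards, and $\Gamma(t)-\Gamma(t_*)\le-c\kappa(t-t_*)^2$. Splitting the integral at $t_*$ gives

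$$F(t)\le F(t_*)e^{\Gamma(t)-\Gamma(t_*)}+T.$$

The range $t_-\le t'\le0$ alone gives $F(t_*)\ge ce^{c\kappa}$. Thus $F(t)\le CF(t_*)e^{-c\kappa(t-t_*)^2}$.

We have $V_{\alpha\alpha}\le CE_c$, so it remains to show $\max V_{\alpha\alpha}\ge cE_c(t_*)$. For $0\le u\le1$, the variable $x_\alpha(t_*+u/\Omega)$ equals

$$\big(v_\alpha e_0^{\mathsf T}e^{u\mathcal C}+O(\eta+1/G+1/\Omega)\big)P^{-1}x(t_*)$$

plus independent noise. The first coordinate of a companion system determines its state, so $\int_0^1(e_0^{\mathsf T}e^{u\mathcal C}X)^2du\ge c|X|^2$ for all vectors $X$. Averaging over $u$ gives the claim, and property 3 follows. Since $N\max V_{\alpha\alpha}\ge ce^{c\kappa}$, it also holds for $|c_{\alpha\alpha}|$.

**Parameters.** Put $G=C_1\varepsilon^{-1/(d-1)}$ and $\Omega=g/(C_1G)$ with $C_1$ large. By (11) and (12) we obtain a $(g,\varepsilon)$-state, and $\eta\Omega$ is a constant multiple of $(\varepsilon g^{d-1})^{1/(d-1)}$. ∎

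### One pulse per cycle: proof of Theorem 2

If $\varepsilon g^{d-1}$ is below a constant, an uncoupled network with weak drive suffices, because $w_\alpha\le T$ always. This covers $d=1$. For $d=2$, Theorem 3 gives $w_\alpha\le C(\varepsilon g)^{-1/2}$.

Now let $d\ge3$. We introduce a large parameter $\Lambda$, a small parameter $\eta>0$ and a small damping $\vartheta$. Put $\Omega=\Lambda/\eta$ and

$$p(s)=s\,q(s-1/\Omega),\qquad q(s)=(s^2+\vartheta\eta s-\eta^2)\,r(s),\qquad r(s)=(s+1)^{d-3}.$$

For $d=3$ we fix $G=G_0$. For $d\ge4$ we allow all sufficiently large $G$. All estimates are uniform in these parameters. We first set $h_{\rm ext}=0$.

**Reduction to a plane.** The hyperplane $\mathcal H=\operatorname{range}\mathcal C$ is invariant under (9), and the transverse direction decays like $e^{-t}$. In the fast time $\Omega t$, the linear part on $\mathcal H$ has characteristic polynomial $q$. At $\eta=0$ it has a double eigenvalue zero, and all other eigenvalues equal $-1$.

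The center manifold theorem with parameters [14] gives an attracting invariant surface through $Y=0$. It is tangent to the eigenspace of the two small roots, and has any prescribed finite smoothness in the state and the parameters. For $d=3$ it is $\mathcal H$ itself.

For a polynomial $\pi$ of degree less than $d$, write $\pi[Y]=\sum\pi_jY_j$. As coordinates on the surface we use $\xi=r[Y]$ and its fast time derivative $\xi_1$. With $\partial$ denoting that derivative,

$$\partial^2\xi=\eta^2\xi-\vartheta\eta\,\xi_1+a_1\xi^2+a_2\xi\xi_1+a_3\xi_1^2+O\big((|\xi|+|\xi_1|)^3\big).\tag{15}$$

We claim that $|a_1|$ and $a_*:=-a_2/a_1$ can be kept between positive constants. By continuity it suffices to check this at $\eta=0$. There $(s^2r)[Y]=0$ on $\mathcal H$, so

$$\partial^2\xi=(s^2r)[\mathcal N]+\partial\,(sr)[\mathcal N].$$

To first order, $Y=(\xi-(d-3)\xi_1)e_0+\xi_1e_1$. For $d\ge4$ and $1/G=0$, Eq (10) then gives $a_1=B/2$ and $a_*=2(d-3)$.

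For $d=3$, the explicit entries of $P$ and $P^{-1}$ give

$$a_1=\frac B2,\qquad Ga_2=B\sum_\alpha\frac1{\gamma_\alpha}-2B',\qquad B'=\sum_\alpha\frac{\ell_\alpha\chi_\alpha v_\alpha^2}{\gamma_\alpha}.$$

If all $\chi_\alpha$ equal $\chi$, the partial fraction expansion of $1/\prod(s+\gamma_\alpha)$ shows that $B=0$ and $B'=\chi\gamma_1\gamma_2\gamma_3>0$. We move $\bar m_1$ slightly so that $B$ becomes small and positive. Then $a_*>0$, which proves the claim.

Now apply the Bogdanov–Takens scaling [14], $\xi=-\eta^2X/a_1$ and $u=\Lambda t$. With primes denoting $d/du$, Eq (15) becomes

$$X''=X-X^2-\vartheta X'+a_*\eta XX'+\eta^2\mathcal R(X,X'),\tag{16}$$

where $\mathcal R$ is bounded in $C^2$ on bounded sets and vanishes to second order at the origin. For $\vartheta=\eta=0$, the origin is a saddle with the homoclinic orbit $X_h=\frac32\operatorname{sech}^2(u/2)$.

**A stable cycle of the right period.** We use a standard estimate near a saddle. If the matrix of a planar linear system stays close to $\pm\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on $[u_1,u_2]$, then every solution $\psi$ obeys

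$$|\psi(u)|\le C\big(|\psi(u_1)|e^{-(u-u_1)/2}+|\psi(u_2)|e^{-(u_2-u)/2}\big).\tag{17}$$

Indeed, the stable component decays at rate at least $\frac12$ while it is the larger one, and the unstable component grows at least at that rate afterwards. The estimate applies to $(X,X')$ near the origin.

Fix small $\vartheta_0$ and $x_1$. For $|\vartheta|\le\vartheta_0$ and $0<x_0\le x_1$, follow the orbit through $(x_0,0)$ forward and backward. It stays close to the homoclinic loop, and the two arcs cross $X'=0$ transversally at points $X_+$ and $X_-$ near $\frac32$. These points and the total travel time depend continuously on $(x_0,\vartheta)$. The travel time is bounded at $x_0=x_1$ and diverges as $x_0\to0$.

By (16) and (17), the energy $\frac12X'^2-\frac12X^2+\frac13X^3$ changes from $X_-$ to $X_+$ by

$$-\vartheta\int X'^2+a_*\eta\int XX'^2+O(\eta^2),\tag{18}$$

and both integrals lie between positive constants. For small $\eta$, the difference $X_+-X_-$ therefore has opposite signs at $\vartheta=\pm\vartheta_0$. The two-dimensional intermediate value theorem of Poincaré and Miranda now gives, for every large $\Lambda$, a pair $(x_0,\vartheta)$ with $X_+=X_-$ and travel time $\Lambda T$.

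This is a cycle of period $T$ in the original time. Place $u=0$ at the crossing near $\frac32$. By (17) and (18),

$$|X|+|X'|\le Ce^{-|u|/2}\quad(|u|\le\Lambda T/2),\qquad c\eta\le\vartheta\le C\eta.\tag{19}$$

The divergence of (16) integrates along the cycle to $-\vartheta\Lambda T+O(\eta)$, which is negative for large $\Lambda$. The cycle thus has a simple multiplier $1$, and all its other multipliers in $\mathbb R^d$ lie inside the unit circle.

**Entrainment by a sinusoid.** We use the theorem of Malkin and Loud [15]. Let $Y$ be such a cycle, and let $Z$ be the periodic solution of the adjoint variational equation with $Z\cdot\dot Y=1$. Add a smooth $T$-periodic forcing $h\,b(t)$, and suppose that

$$t_0\mapsto\int_0^TZ(t+t_0)\cdot b(t)\,dt$$

has a zero with negative derivative. Then for small $h>0$ there is a $T$-periodic solution with all multipliers inside the unit circle. It converges to $Y(t+t_0)$ as $h\to0$.

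For the forcing in (9), this function is a sinusoid of mean zero, so it suffices that it does not vanish identically. The undriven equation does not depend on $\bar S$, and the vectors $P^{-1}\bar S$ with $\bar S\in[1,2]^d$ span $\mathbb R^d$. We therefore only need the first Fourier coefficient of $Z$ to be nonzero.

Restricted to the tangent planes of the invariant surface, $Z$ is a nonzero multiple of the periodic adjoint solution $\psi=(\psi_1,\psi_2)$ of (16). Normalize $\max|\psi|=1$. By (17), $|\psi|\le Ce^{-|u|/2}$ for $|u|\le\Lambda T/2$.

Consider any sequence of parameters with $\eta\to0$ and $\Lambda\to\infty$. Then $x_0\to0$ and $X\to X_h$ locally uniformly. Along a subsequence, $\psi$ converges to a nonzero bounded adjoint solution along $X_h$. Its second component solves $\psi_2''=(1-2X_h)\psi_2$, so it equals $a_0X_h'$ with $a_0\ne0$. Dominated convergence gives

$$\frac\Lambda\omega\int_{-\Lambda T/2}^{\Lambda T/2}\psi_2(u)\sin\frac{\omega u}\Lambda\,du\;\longrightarrow\;a_0\int uX_h'\,du=-a_0\int X_h\,du\ne0.\tag{20}$$

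We transfer this to $Z$. On $\mathcal H$, in fast time, the adjoint equation is within $O(\eta)$ of a constant system with eigenvalues $0,0,1,\dots,1$. Split $Z|_{\mathcal H}=Z_c+Z_s$ accordingly, using norms in which the nilpotent parts are small. If $|Z_s|\ge|Z_c|$ at some time, this inequality persists and $|Z_s|$ grows forever, contradicting periodicity. Hence $Z|_{\mathcal H}$ is bounded by a constant times its restriction to the tangent plane.

Along the cycle, the tangent vector $\partial Y/\partial\xi_1$ differs by $O(\eta^2)$ from its value $e_*$ at the origin. So $Z\cdot e_*$ is a constant nonzero multiple of $\psi_2+O(\eta^2|\psi|)$, and the error does not affect the limit (20). Since the sequence was arbitrary, the first Fourier coefficient of $Z$ is nonzero for all $\eta\le\eta_0$ and $\Lambda\ge\Lambda_0$, with fixed $\eta_0,\Lambda_0$.

For a suitable $\bar S$ and all small $h_{\rm ext}>0$ we thus obtain a state.

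**The covariance.** Keep all other parameters fixed and let $h_{\rm ext}\to0$. With $U$ the monodromy matrix, $V(0)=UV(0)U^{\mathsf T}+\Xi$, where $\Xi$ stays uniformly positive definite. One multiplier tends to $1$, and testing with its left eigenvector shows $\|V(0)\|\to\infty$.

Every limit of $V/\|V(0)\|$ is therefore a periodic solution of (2) with $D=0$ along the autonomous cycle. The multiplier $1$ of that cycle is simple, with Floquet solution $\dot m$, and the other multipliers are smaller in modulus. The limit is hence a multiple of $\dot m\,\dot m^{\mathsf T}$, and

$$w_\alpha\longrightarrow\frac{\int_0^T\dot m_\alpha^2\,dt}{\max_t\dot m_\alpha^2}.$$

The width of $|c_{\alpha\alpha}|$ has the same limit.

Put $y_*=\eta^2G^{1-d}$. By (19), $|\varphi_\alpha-\bar m_\alpha|\le Cy_*e^{-\Lambda|t|/2}$ for $|t|\le T/2$, and hence $|m_\alpha-\bar m_\alpha|\le Cy_*/\Lambda$. At the center of the pulse $Y=\xi\,(e_0+O(\eta))$, so $Pe_0=v$ gives $|\varphi_\alpha-\bar m_\alpha|\ge cy_*$ there. Since $\dot m=\varphi-m$, the limit above is at most $C/\Lambda$. Thus $w_\alpha\le C/\Lambda$ for every $\alpha$ once $h_{\rm ext}$ is small.

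**Parameters.** By (11), the coupling is at most $C\Lambda G/\eta$ and the modulation is at most $C\Lambda\eta^2G^{1-d}$. Choose

$$\Lambda=c_2(\varepsilon g^{d-1})^{1/d},\qquad G/\eta=c_3\,g/\Lambda,$$

keeping $G=G_0$ if $d=3$ and $\eta=\eta_0$ if $d\ge4$. For small $c_3$ the coupling is at most $g$. In both cases the modulation is then at most

$$C\Lambda(\eta/G)^{d-1}\le C\Lambda^d/g^{d-1}=Cc_2^d\,\varepsilon,$$

which is below $\varepsilon$ for small $c_2$. Since $g/\Lambda\ge1/c_2$, a small $c_2$ also makes $G/\eta$ as large as required. Finally, $\Lambda\ge\Lambda_0$ once $\varepsilon g^{d-1}$ exceeds a constant. ∎

## Discussion

The absence of tight locking found in [2] extends beyond linear response. It holds for the dominant population of any network with $\varepsilon g^{d-1}$ of order one. It cannot be extended further in terms of $g$, $\varepsilon$ and $d$, because past this threshold standard networks attain the width $(\varepsilon g^{d-1})^{-1/d}$. Within the model, a narrow and high covariance peak, together with bounds on coupling and rate modulation, therefore bounds the number of populations from below. External populations and cell assemblies both count toward this number.

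The proof of Theorem 1 does not use how the susceptibilities arise. It applies to any positive semidefinite periodic solution of (2) under the stated bounds. This includes the Gaussian closure of [2] at finite $N$, in which the input variance contains a contribution from the network. For a balanced E-I network with $g$ of order $\sqrt K$, that closure thus obeys $w_\alpha\ge c\min\{1,\varepsilon^{-1/2}K^{-1/4}\}$.

The examples are extremal constructions and are not proposed as models of cortex. Their connectivity is tuned, and their peak covariances are large multiples of $1/N$. We have justified them only for $N\to\infty$ at fixed coupling, and the sizes required may be very large. The constants have not been optimized, so a numerical comparison with [1] would need further work.

One refinement remains open. For $d\ge3$ our optimal networks generate rate pulses. If the rates are required to be nearly sinusoidal, Theorems 1 and 3 still identify the threshold $g^{1-d}$, but they only place the exponent of the width between $1/(2d-2)$ and $1/d$.

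## Appendix

### Validity of the moment equations for random networks

Fluctuation limits of this kind are classical for fully connected systems [16] and are known for diffusions on random graphs [17]. We include the short argument for the present model.

**Proposition.** *Fix $\mathcal J$, $\sigma_\alpha$, $\theta_\alpha$, the drive, the fractions $N_\alpha/N$ and $p_{\rm con}\in(0,1]$. Connect each ordered pair of neurons independently with probability $p_{\rm con}$ and weight $\mathcal J_{\alpha\beta}/(p_{\rm con}N_\beta)$. Start the neurons independently of each other and of the graph, with means $m_\alpha(0)$. At each fixed time, conditionally on the graph, the population activities have mean $m(t)+O(N^{-1})$ and covariance $V^0(t)+O(N^{-3/2})$, with error constants bounded in probability. Here $V^0$ solves (2) with $V^0(0)=\operatorname{diag}(m_\alpha(0)(1-m_\alpha(0))/N_\alpha)$.*

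Along a state, $V^0$ converges to the periodic solution $V$ used in the main text.

*Proof.* Let $\Delta$ be the synaptic matrix minus its expectation. Its entries are independent, centered and $O(1/N)$. Its Euclidean operator norm is therefore $O(N^{-1/2})$ in probability [18, Theorem 4.4.5]. By Chebyshev's inequality, the sum of its entries over each block is $O(1)$ in probability. Fix a graph satisfying these bounds.

Let $n\in\{0,1\}^N$ be the network state, and let $x$ be the vector of population activities minus $m(t)$. The synaptic input to $i\in\alpha$ is $(\mathcal J(m+x))_\alpha+(\Delta n)_i$, and $|\Delta n|=O(1)$ in the Euclidean norm. Taylor expansion of the activation probabilities $F_i$ gives

$$dx=\big[(W-1)x+O(|x|^2+|\zeta|+N^{-1})\big]dt+d\mathcal M,\qquad\zeta_\alpha=N_\alpha^{-1}\sum_{i\in\alpha}(\Delta n)_i.$$

The martingale $\mathcal M$ has jumps $O(1/N)$. Its covariation is diagonal, with rates

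$$N_\alpha^{-2}\sum_{i\in\alpha}(n_i+F_i-2n_iF_i)=D_{\alpha\alpha}+O\big((|x|+N^{-1/2})/N\big).$$

Write $\zeta_\alpha=l\cdot n$. The Euclidean norm of $l$ and its sums over each population are $O(1/N)$. The vector $F$ is within Euclidean distance $O(1)$ of a vector that is constant on populations, so $l\cdot F=O(1/N)$. Thus $\zeta_\alpha$ has drift $-\zeta_\alpha+O(1/N)$, and both its quadratic variation rate and its initial second moment are $O(N^{-2})$. Hence $\langle\zeta_\alpha^2\rangle=O(N^{-2})$.

The drift of $x$ is bounded by $C|x|+CN^{-1/2}$. The Burkholder and Gronwall inequalities give $\langle|x|^4\rangle=O(N^{-2})$. The remainder in the drift therefore has root mean square $O(1/N)$. Variation of constants and the martingale isometry now give both assertions. ∎
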